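\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\def\eop{{\hfill $\blacksquare$}}

\begin{document}
\title{A Piecewise Linear Lyapunov Function for the Local Stability of Dynamic Pricing on High-occupancy Toll Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Jin and Yin price high-occupancy toll (HOT) lanes with an integral estimator of the value of time. Their main theorem states that, after a long time, the closed-loop system and a switching linear approximation of it are both locally stable. The setting is a pair of point queues with a logit lane choice of known scale, under constant demands that overload the corridor while high-occupancy vehicles alone would not fill the HOT lanes. The original argument solves the two modes of the approximation separately and asymptotically.

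In the same setting, and for all positive gains, we prove the theorem with one differential inequality for one function: a multiple of the HOT queue plus the absolute rate of change of the estimate. The inequality gives (i) exponential stability of the approximate system, for disturbances of any size after an explicit time, and (ii) local exponential stability of the exact closed-loop system once the queuing time difference is large. A short supplement shows that every nonzero solution covered by these results converges at either a Gaussian or an exponential rate.
\end{abstract}

\section{Introduction}

\subsection{Background}

On a freeway with high-occupancy toll (HOT) lanes, high-occupancy vehicles (HOVs) travel for free, and single-occupancy vehicles (SOVs) may pay to leave the general purpose (GP) lanes. The operator wants the HOT lanes to run at capacity without a queue. The price that achieves this depends on the drivers' value of time (VOT), which the operator must learn while the road is in use. A stability theorem guarantees that this interplay of learning and pricing corrects small errors.

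\subsection{Literature review}

\citet{YL} studied the pricing problem with a logit lane choice and the point queue model \citep{Vickrey,Jin}. For that system, \citet{WJY} introduced the residual capacity of the HOT lanes and an integral estimator of the VOT. Their Theorem 6.1 asserts local stability, after a long time, of an approximate switching system and hence of the closed loop. Their proof finds Gaussian decay in the mode without a queue, and exponential decay in the mode with a queue by neglecting a derivative. It does not estimate the neglected terms, the effect of switching, or the error of the approximate system.

\citet[Theorem 5.1]{JWL} considered a wider class of approximate systems, which includes this one. They observed that each mode has eigenvalues with negative real parts and inferred that the switching system is stable. Such an inference needs a further argument, since switching among stable modes can produce instability \citep{Liberzon}. We know of no earlier proof that supplies these steps.

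Two ideas from control theory are close to ours. In singular perturbation theory, one builds a Lyapunov function as a weighted sum of a term for the slow variable and a term for the distance from the slow manifold \citep[Chapter 11]{Khalil}; see also \citet{SK}. Our function is a piecewise linear instance of that construction. In Internet congestion control, a price is likewise driven by backlog and excess flow \citep{REM}, and \citet{Paganini} proved stability of that time-invariant scheme by a Lyapunov argument. We invoke no theorem from these works.

\subsection{Study objectives}

Our aim is a proof of both assertions of Theorem 6.1 of \citet{WJY} that is short and complete. The simplification comes from an upper bound on the queue's rate of change that holds in both modes. With it, we need not distinguish the modes, solve either of them, or compare exact and approximate trajectories. The same calculation serves both systems. Table \ref{tab} collects the main symbols.

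\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Symbol & Meaning & Symbol & Meaning\\ \hline
$q_1,q_2$ & HOV and SOV demands & $C_1,C_2$ & HOT and GP capacities\\ \hline
$\lambda_1,\lambda_2$ & HOT and GP queues & $\zeta$ & Residual HOT capacity\\ \hline
$w$ & Queuing time difference & $u$ & Price\\ \hline
$\pi^*,\pi$ & True and estimated VOT & $\alpha^*$ & Logit scale\\ \hline
$K_1,K_2$ & Estimator gains & $\epsilon$ & Point queue parameter\\ \hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

Section \ref{system} states the model. Section \ref{properties} proves the stability theorem and then derives the convergence patterns. Section \ref{examples} gives three examples, and Section \ref{conclusion} concludes.

\section{Definitions and system dynamics}\label{system}

\subsection{Variables and assumptions}

The parameters $q_1,q_2,C_1,C_2,\alpha^*,\pi^*,K_1,K_2$ are positive constants. As in \citet[Section 6]{WJY}, we assume throughout that
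\begin{equation}\label{assume}
c:=C_1-q_1>0,\qquad D:=q_1+q_2-C_1-C_2>0.
\end{equation}
Thus the HOVs leave some HOT capacity unused, and the corridor as a whole is overloaded. In particular, $q_2-c=D+C_2>0$. The residual capacity $\zeta$ is $c$ minus the flow of paying SOVs.

\subsection{The closed-loop and approximate systems}

The closed-loop system of \citet{WJY} is
\begin{subequations}\label{closed}
\begin{align}
\dot\lambda_1&=\max\{-\zeta,\,-\lambda_1/\epsilon\},\label{queue1}\\
\dot\lambda_2&=\max\{D+\zeta,\,-\lambda_2/\epsilon\},\label{queue2}\\
\zeta&=c-\frac{q_2}{1+\exp(\alpha^*(u-\pi^*w))},\label{logit}\\
w&=\lambda_2/C_2-\lambda_1/C_1,\\
\dot\pi&=K_1\lambda_1-K_2\zeta,\\
u&=\pi w+\frac1{\alpha^*}\ln\frac{q_2-c}{c}.\label{price}
\end{align}
\end{subequations}
Their approximate system, in the variables $(\lambda_1,\zeta)$, consists of \eqref{queue1} and
\begin{equation}\label{approx}
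\dot\zeta=\beta t\,(K_1\lambda_1-K_2\zeta),\qquad
\beta=\frac{\alpha^*c\,(q_2-c)D}{q_2C_2}.
\end{equation}

They regard $\epsilon$ as infinitesimal. We allow every $\epsilon\ge0$. For $\epsilon=0$ we read $1/\epsilon$ as $+\infty$, and $\lambda_i/\epsilon$ as $+\infty$ if $\lambda_i>0$ and as $0$ if $\lambda_i=0$. A solution is locally absolutely continuous, has nonnegative queues, and satisfies the differential equations almost everywhere. Statements about derivatives below are meant in the same sense, and apply to every solution.

\section{Analytical properties with constant demand and VOT}\label{properties}

\subsection{Equilibrium state}

Eliminating the price from \eqref{logit} and \eqref{price} gives
\begin{equation}\label{f}
\zeta=f(y),\qquad y=(\pi-\pi^*)w,\qquad
f(y)=c-\frac{c\,q_2}{c+(q_2-c)e^{\alpha^*y}}.
\end{equation}
The function $f$ is smooth, with $f(0)=0$, $f'>0$, and $\beta=f'(0)D/C_2$.

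In the equilibrium state, $\lambda_1=0$, $\pi=\pi^*$ and $\zeta=0$, while $w$ grows at the rate $D/C_2$. More generally, adding \eqref{queue1} and \eqref{queue2} gives $\dot\lambda_1+\dot\lambda_2\ge D$. So every solution starting at time $0$ satisfies
\begin{equation}\label{long}
w(t)\ge Dt/C_2-(1/C_1+1/C_2)\lambda_1(t).
\end{equation}
Hence $w$ is large whenever $t$ is large and $\lambda_1$ is small. For the closed loop, we may therefore replace the hypothesis ``after a long time'' by a lower bound on $w$.

\subsection{Stability of the equilibrium state}

Put
\[
k=K_1/K_2,\qquad m=\min\{k,1/\epsilon\},\qquad E=K_1\lambda_1+K_2|\zeta|.
\]
The quantity $E$ measures the distance from equilibrium, and $m=k$ for small $\epsilon$.

\begin{theorem}\label{main}
Assume \eqref{assume}, and let $K_1,K_2>0$ and $\epsilon\ge0$. The estimate
\begin{equation}\label{decay}
E(t)\le 3e^{-m(t-t_0)/4}E(t_0)\qquad(t\ge t_0)
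\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] For every solution of the approximate system, if $t_0\ge4K_1/(\beta K_2^2)$.
\item[(ii)] For every solution of the closed-loop system with $E(t_0)<\delta$ and $w(t_0)\ge W$. In this case, also $|\pi(t)-\pi^*|\le L|\zeta(t)|$ for $t\ge t_0$.
\end{enumerate}
Here $\delta,W,L$ are positive constants depending only on the parameters. In particular, after a long time both systems are locally exponentially stable at their equilibrium states.
\end{theorem}

{\em Proof}: Let
\[
v=K_1\lambda_1-K_2\zeta,\qquad V=2K_1\lambda_1+|v|.
\]
The triangle inequality gives $E\le V\le3E$. Since $-\zeta=-k\lambda_1+v/K_2$, both entries of the maximum in \eqref{queue1} are at most $-m\lambda_1+|v|/K_2$. Thus
\[
K_1\dot\lambda_1\le-mK_1\lambda_1+k|v|.
\]
Suppose that, on some time interval,
\begin{equation}\label{form}
\dot\zeta=a(t)v+b(t)\zeta,\qquad K_2a(t)\ge4k,\qquad|b(t)|\le m/4.
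\end{equation}
Let $\sigma=\operatorname{sgn}v$. Using $1\le2+\sigma\le3$, $K_2|\zeta|\le V$ and $m\le k$, we get
\begin{align}
\dot V&=(2+\sigma)K_1\dot\lambda_1-K_2a|v|-\sigma bK_2\zeta\notag\\
&\le-mK_1\lambda_1+3k|v|-4k|v|+\frac m4V\;\le\;-\frac m4V.\label{key}
\end{align}
So \eqref{decay} follows once \eqref{form} is known for all $t\ge t_0$.

(i) The approximate system satisfies \eqref{form} with $a=\beta t$ and $b=0$.

(ii) For $w>0$, differentiating \eqref{f} gives exactly $\dot\zeta=av+b\zeta$, where
\begin{equation}\label{ab}
a=wf'(y),\qquad b=\frac{\dot w}{w}\cdot\frac{yf'(y)}{f(y)},
\end{equation}
and the last fraction is read as $1$ at $y=0$. We always have $|\dot\lambda_1|\le|\zeta|$, and $\dot\lambda_2=D+\zeta$ when $|\zeta|<D$. Hence, as $\zeta\to0$, uniformly in the rest of the state,
\begin{equation}\label{limits}
y\to0,\qquad\dot w\to D/C_2,\qquad a/w\to f'(0),\qquad bw\to D/C_2.
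\end{equation}
We can therefore fix $\rho,W>0$ such that $|\zeta|\le\rho$ implies $\dot w>0$ and $|y|\le2|\zeta|/f'(0)$, and also implies \eqref{form} if $w\ge W$.

Take $\delta=K_2\rho/3$, so that $K_2|\zeta(t_0)|\le V(t_0)<K_2\rho$. Until $|\zeta|$ first reaches $\rho$, $w$ increases, so \eqref{key} applies and $K_2|\zeta|\le V\le V(t_0)<K_2\rho$. Thus $|\zeta|$ never reaches $\rho$, and \eqref{form} holds for all $t\ge t_0$. Finally, $|\pi-\pi^*|=|y|/w\le2|\zeta|/(Wf'(0))$. \eop

\subsection{Convergence patterns}

The proof of stability is complete. \citet{WJY} also describe two patterns of convergence. We now derive them, for both systems, from a scalar equation for $\lambda_1/\zeta$.

\begin{proposition}\label{patterns}
For a solution covered by Theorem \ref{main} with $E(t_0)>0$, the residual capacity is eventually positive, and exactly one of the following holds as $t\to\infty$.

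Pattern 1 (Gaussian): $\lambda_1/\zeta\to0$ and $\ln\zeta\sim-\frac12\beta K_2t^2$.

Pattern 2 (exponential): $\lambda_1/\zeta\to K_2/K_1$ and $\ln\lambda_1\sim\ln\zeta\sim-mt$.
\end{proposition}

{\em Proof}: In both systems $a\sim\beta t$ and $b\to0$; for the closed loop this follows from \eqref{decay} and \eqref{limits}. If $\zeta\le0$ for all $t\ge t_0$, then $\dot\lambda_1=-\zeta\ge0$, and $\lambda_1\to0$ forces $\lambda_1\equiv\zeta\equiv0$. This is excluded. So $\zeta$ is positive at some time, and it stays positive because $\dot\zeta\ge(b-K_2a)\zeta$. From then on, $r=\lambda_1/\zeta\ge0$ satisfies
\[
\dot r=r\,\bigl[K_1a\,(1/k-r)-b\bigr]+\dot\lambda_1/\zeta,\qquad|\dot\lambda_1/\zeta|\le1.
\]
Fix a small $\theta>0$. Since $a\to\infty$, for large $t$ we have $\dot r\ge1$ when $\theta\le r\le1/k-\theta$, and $\dot r\le-1$ when $r\ge1/k+\theta$. If $r$ exceeds $\theta$ at such a time, it enters $[1/k-\theta,1/k+\theta]$ and remains there. As $\theta$ is arbitrary, either $r\to0$ or $r\to1/k$. In these two cases, respectively,
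\[
\frac{d}{dt}\ln\zeta=a(K_1r-K_2)+b\sim-\beta K_2t,\qquad
\frac{d}{dt}\ln\lambda_1=-\min\{1/r,1/\epsilon\}\to-m.
\]
Integration gives the rates. \eop

If the HOT queue is empty at a time $t_1\ge t_0$ with $\zeta(t_1)>0$, it stays empty, and Pattern 1 occurs. In the approximate system we then have exactly $\zeta(t)=\zeta(t_1)e^{-\beta K_2(t^2-t_1^2)/2}$, the Gaussian solution found by \citet{WJY}.

\section{Examples}\label{examples}

\subsection{The constants for one HOT and one GP lane}

The simulations of \citet{WJY} use $C_1=C_2=30$, $q_1=10$, $q_2=60$, $\alpha^*=1$, $K_1=0.1$ and $\epsilon=1/60$, with time in minutes. These values give $\beta=40/9$. Theorem \ref{main}(i) applies from $t_0=9$ with $m=1$ if $K_2=0.1$, and from $t_0=9/4$ with $m=1/2$ if $K_2=0.2$.

\subsection{Gaussian decay with a positive queue}

For $\epsilon=0$ and $\beta=K_1=K_2=1$, the approximate system has the solution
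\[
\lambda_1(t)=e^{t-t^2/2},\qquad\zeta(t)=(t-1)e^{t-t^2/2}.
\]
Its queue never empties, yet $\lambda_1/\zeta\to0$. Thus a positive queue does not by itself imply Pattern 2. This is why Proposition \ref{patterns} classifies solutions by the limit of $\lambda_1/\zeta$.

\subsection{The closed-loop system is not globally stable}

Start with $\lambda_2=0$, $\pi>\pi^*$, and $\lambda_1$ so large that $\zeta<-D$. This is possible because $f(y)\to-D-C_2$ as $y\to-\infty$. Then $\lambda_2$ stays at zero, $\lambda_1$ and $\pi$ increase, and $y=-(\pi-\pi^*)\lambda_1/C_1$ decreases. So $\zeta$ remains below $-D$ and $\lambda_1\to\infty$. Some restriction on the initial state in Theorem \ref{main}(ii) is therefore necessary.

\section{Conclusion}\label{conclusion}

Under the constant demand assumptions \eqref{assume}, the local stability theorem of \citet{WJY} reduces to the inequality \eqref{key} for $V=2K_1\lambda_1+|K_1\lambda_1-K_2\zeta|$. The inequality holds in both queue modes, and it leaves room for the term by which the exact dynamics differ in form from the approximate ones. Of the logit model, the proof uses only that $f$ is smooth, with $f(0)=0$ and $f'>0$.

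Two questions lie outside this study.
\begin{itemize}
\item The coefficient $a$ grows with time, so a controller with a fixed sampling period needs its own analysis over long horizons. Our results concern continuous time only.
\item Time-dependent or random demands add terms to \eqref{form}. It would be useful to know whether the same function $V$ bounds their effect.
\end{itemize}

\end{document}
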